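# Optimal rates of one-vector splitting algorithms for two monotone operators and a Lipschitzian pseudocontractive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+Bx+(I-T)x$ in a Hilbert space, where $A$ is continuous and monotone, $B$ is maximal monotone, and $T$ is a Lipschitzian pseudocontractive mapping. We consider algorithms with fixed coefficients that carry one vector from step to step. Each step may use $n$ resolvent evaluations of $A$ and $B$, and any finite number of evaluations of $A$, of $T$ and of resolvents of $I-T$. When $I-T$ is strongly monotone with condition number $\kappa$, we prove that the least worst-case normalized sum of squared errors has order $\kappa^{(2n-2)/(2n-3)}$ for every fixed $n\ge2$. Two stored vectors give the order $\kappa$. The least $n$ for which one vector gives this order grows like $\log\kappa/\log\log\kappa$. Without strong monotonicity, no such one-vector algorithm converges on all solvable problems, even in the plane. Applications to pseudocontractive mappings and equilibrium problems are given.

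*Keywords:* maximal monotone operator, pseudocontractive mapping, three-operator splitting, lifting, optimal rate, equilibrium problem.

*2020 MSC:* 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Equations and inclusions that come from applications often consist of several monotone terms, each of which is easy to handle alone. A splitting algorithm treats these terms separately. Its cost depends on the number of steps, on the resolvents computed in a step, and on the vectors kept between steps. This paper determines how these three quantities constrain one another in a basic case.

Let $H$ be a real Hilbert space. Let $A:H\to H$ be a continuous monotone mapping, $B:H\to2^H$ a maximal monotone operator, and $T:H\to H$ a pseudocontractive mapping, so that $F=I-T$ is monotone. Our problem is to

$$\text{find } q\in H \text{ such that } 0\in Aq+Bq+Fq. \tag{1.1}$$

For continuous $T$, Jung [7] proved strong convergence of an algorithm which applies the three resolvents in turn. On the whole space, its minimum-norm version is

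$$x_{k+1}=\beta_kx_k+(1-\beta_k)J^F_{r_k}J^B_{r_k}J^A_{r_k}\big((1-\alpha_k)x_k\big). \tag{1.2}$$

This algorithm keeps one vector and does not require $T$ to be strictly pseudocontractive. It does require a *common* zero of the three operators, and (1.1) can be solvable when there is none. We ask whether an algorithm that keeps one vector can solve (1.1) itself, and how fast.

Several cases are known. If $F=0$, the Douglas–Rachford algorithm [8] needs one vector. If $A=0$ and $T$ is Lipschitzian, so does Tseng's algorithm [16]. If $T$ is strictly pseudocontractive, one may use the algorithm of Davis and Yin [5]. For Lipschitzian pseudocontractive $T$, Ryu and Vũ [14] showed that the natural combination of the Douglas–Rachford and Tseng algorithms can diverge. Convergent algorithms with more stored vectors are given in [3, 12, 14].

The number of stored vectors is called the *lifting*. Ryu [13] proved that three maximal monotone operators cannot be split with one vector if only resolvents are used. For algorithms that evaluate each operator once per step, minimal lifting was determined by Malitsky and Tam [10] and by Morin, Banert and Giselsson [11]; see also [1]. These lower bounds concern the representation of solutions by fixed points. They do not decide our question, since the Davis–Yin mapping represents the solutions of (1.1) with one vector.

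Suppose that $F$ is $L$-Lipschitzian and $\eta$-strongly monotone, and put $\kappa=L/\eta$. We measure an algorithm, started at zero, by the least $K$ such that its outputs satisfy

$$\sum_{k=0}^\infty\|x_k-q\|^2\le K\big(\|q\|^2+L^{-2}\|Aq\|^2\big) \tag{1.3}$$

for all such problems in all real Hilbert spaces. Thus $K$ is the constant in the $O(1/N)$ bound for the mean squared error over $N$ steps. Let $K_n(\kappa)$ be the infimum of $K$ over one-vector algorithms with fixed coefficients and at most $n$ resolvent evaluations of $A$ and $B$ per step (Definition 2.2). Our main result is that, with an absolute constant $c_1>0$,

$$\frac{c_1}{n^2}\,\kappa^{\frac{2n-2}{2n-3}}\le K_n(\kappa)\le16\,\kappa^{\frac{2n-2}{2n-3}},\qquad 2\le n\le\kappa/32. \tag{1.4}$$

The optimal exponents are therefore $2,\frac43,\frac65,\frac87,\dots$. The case $n=2$ shows that no number of additional forward evaluations improves the order $\kappa^2$ of the Davis–Yin algorithm. In contrast, two stored vectors and two resolvents per step give $K\le8\kappa$. With one vector, the order $\kappa$ first becomes possible when $n$ has order $\log\kappa/\log\log\kappa$. If $F$ is only monotone and Lipschitzian, every one-vector algorithm with fixed coefficients fails on some solvable problem, whatever $n$ is.

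The lower bounds use nonsymmetric affine operators in the plane. We make no claim about line searches, or about the subclass in which $A$ and $B$ are subdifferentials.

## 2. Preliminaries and lemmas

Weak convergence is denoted by $\rightharpoonup$. A mapping $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. The case $\eta=0$ is monotonicity. A mapping $T$ is *pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\nu\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H,$$

holds with $\nu=1$, and *$\nu$-strictly pseudocontractive* if it holds with $\nu\in[0,1)$. For maximal monotone $B$ and $r>0$, the resolvent $J_r^B=(I+rB)^{-1}$ and $I-J_r^B$ are nonexpansive. Adding a continuous monotone mapping defined on $H$ preserves maximal monotonicity. In particular, (1.1) has a unique solution when $F$ is continuous and strongly monotone. For these facts and Opial's lemma, see [4].

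**Lemma 2.1** ([4, Section 26.1]). *Let $B_1,B_2$ be maximal monotone, $g_j\in B_1v_j$ and $f_j\in B_2y_j$. If $v_j\rightharpoonup v$, $g_j\rightharpoonup g$, $v_j-y_j\to0$ and $g_j+f_j\to0$, then $g\in B_1v$ and $-g\in B_2v$.*

**Definition 2.2.** A *one-vector scheme* is a finite list of instructions

$$\xi_0=z,\qquad \xi_j=O_j\Big(\sum_{l<j}c_{jl}\xi_l\Big),\quad j=1,\dots,m,$$

together with two linear combinations of $\xi_0,\dots,\xi_m$, called the *new state* and the *output*. Each $O_j$ is one of $A$, $F$, $J^A_{r_j}$, $J^B_{r_j}$, $J^F_{r_j}$. The real coefficients and the parameters $r_j>0$ are fixed in advance. The list may depend on $L$ and $\eta$. Starting from $z_0=0$, the scheme transforms $z_k$ into the new state $z_{k+1}$ and the output $x_k$.

The scheme *uses at most $n$ resolvents* if at most $n$ of the $O_j$ are resolvents of $A$ or $B$. The other evaluations, and the temporary storage within a step, are not counted. Schemes with several stored vectors are defined in the same way. The lower bounds below also hold if direct evaluations of $B$ are permitted when $B$ is single-valued.

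As in the linear stability analysis of splitting methods (see, for example, [6]), we test schemes on complex scalars. Identify $\mathbb R^2$ with $\mathbb C$, put $\Pi=\{w:\operatorname{Re}w>0\}$, and fix $c\in\overline\Pi$. The *planar problems* are

$$Ax=ax,\qquad Bx=bx-1,\qquad Fx=cx,\qquad a,b\in\Pi. \tag{2.1}$$

The solution is $q=1/h$, where $h=a+b+c$. On (2.1), a one-vector scheme reads

$$z_{k+1}=Mz_k+M_0,\qquad x_k=Sz_k+S_0.$$

Suppose that it uses at most $n$ resolvents. Since $J_r^Av=v/(1+ra)$ and $J^B_rv=(v+r)/(1+rb)$, induction over the instructions shows that each of $M,M_0,S,S_0$ has the form

$$\frac{Q(a,b)}{\prod_{j=1}^{n_1}(a+\rho_j)\prod_{j=1}^{n_2}(b+\sigma_j)},\qquad \rho_j,\sigma_j>0,\quad n_1+n_2\le n, \tag{2.2}$$

with a complex polynomial $Q$. The denominator has only finitely many zeros on the complex line $h=0$. Statements about this line will always exclude those points.

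We call a function $M$ of the form (2.2) *$(n,c)$-admissible* if $|M|\le1$ on $\overline\Pi^2$ and $M=1$ on the line $h=0$.

**Lemma 2.3.** *Suppose that a one-vector scheme uses at most $n$ resolvents and that $x_k\to q$ on every problem (2.1). Then $M$ is $(n,c)$-admissible, $|M|<1$ on a dense subset of $\Pi^2$, and*

$$x_k-q=-EM^kq,\qquad\text{where } E=1-hS_0. \tag{2.3}$$

*Proof.* We have $x_k=S_0+SM_0\sum_{j<k}M^j$. Since $E=1$ on the line $h=0$, the function $S_0$ is not $1/h$. Hence $SM_0\not\equiv0$. On the dense open subset of $\Pi^2$ where $SM_0\ne0$, convergence gives $|M|<1$ and $S_0+SM_0/(1-M)=1/h$. Therefore

$$hSM_0=E(1-M) \tag{2.4}$$

as rational functions. This gives (2.3), and $M=1$ on $h=0$. The bound on $\overline\Pi^2$ follows by continuity. ∎

The next lemma is a form of the classical Bernstein–Walsh comparison with a Blaschke product.

**Lemma 2.4.** *Let $n\ge1$. Let $\varphi$ be a rational function with at most $n$ finite poles, counted with multiplicity, all in $(-\infty,0)$. Assume that $|\varphi|\le1$ on $\overline\Pi$. Let $w_0\ne0$ be purely imaginary, and put $\varrho=|w_0|/(4n)$. Then $|\varphi(w)|\le2$ for $|w-w_0|\le\varrho$, and $|\varphi'(w_0)|\le2/\varrho$. For $|\zeta|\le\varrho/2$,*

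$$|\varphi(w_0+\zeta)-\varphi(w_0)|\le\frac{4|\zeta|}{\varrho},\qquad |\varphi(w_0+\zeta)-\varphi(w_0)-\varphi'(w_0)\zeta|\le\frac{4|\zeta|^2}{\varrho^2}.$$

*Proof.* Let $-\sigma_j$ be the poles. The function $\varphi(w)\prod_j(w+\sigma_j)/(w-\sigma_j)$ is bounded and holomorphic in the left half-plane. By the maximum principle, its modulus there is at most $1$. Since $|w_0-\sigma_j|=|w_0+\sigma_j|\ge|w_0|$, we obtain on the disc

$$|\varphi(w)|\le\Big(\frac{4n+1}{4n-1}\Big)^n\le e^{2/3}<2.$$

The other assertions follow from Cauchy's estimates for the Taylor coefficients. ∎

For the next two lemmas, put

$$a(u)=i(u-\tfrac12),\qquad b(u)=-i(u+\tfrac12),\qquad d(u)=|u|+\tfrac12 .$$

Then $a(u)+b(u)+i=0$. After this substitution, the denominator of (2.2) vanishes exactly at

$$u=\tfrac12+i\rho_j\qquad\text{and}\qquad u=-\tfrac12-i\sigma_j. \tag{2.5}$$

These points lie in the open first and third quadrants, so no two of them are conjugate. This is the source of the lower bounds for one-vector schemes.

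For real $u$, the *section of $M$ at $u$* is the pair $(\varphi,w_0)$ given by

$$\varphi=M(a(u),\cdot),\ w_0=b(u)\quad(u\ge0);\qquad \varphi=M(\cdot,b(u)),\ w_0=a(u)\quad(u<0).$$

In both cases $|w_0|=d(u)$, and Lemma 2.4 applies if $M$ is admissible.

**Lemma 2.5.** *For every $n\ge1$, the only $(n,i)$-admissible function is $M\equiv1$.*

*Proof.* Since $M(a(u),b(u))=1$, the two partial derivatives of $M$ agree at $(a(u),b(u))$. Call their common value $-P(u)$. For real $u$, the function

$$f(\zeta)=1-M(a(u),b(u)+\zeta)=P(u)\zeta+O(\zeta^2)$$

has nonnegative real part on $\Pi$. Hence $P(u)$ is real. The poles of the rational function $P$ are therefore symmetric about the real axis. They are among the points (2.5), so $P$ has no finite poles. Lemma 2.4 gives $|P(u)|\le8n/d(u)$ for real $u$, and thus $P\equiv0$.

A holomorphic function with a zero of finite order at least two at the origin cannot have nonnegative real part on $\Pi$. Hence $f\equiv0$ for every real $u$, and $M\equiv1$. ∎

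We now prove a quantitative form of Lemma 2.5. From here on, $\theta_n=(2n-2)/(2n-3)$.

**Lemma 2.6.** *Let $n\ge2$ and $0<\eta\le1/(16n)$. If $M$ is $(n,\eta+i)$-admissible, then, with $c_0=5120^2$,*

$$\int_0^{1/2}\big(1-|M(a(u),b(u))|\big)\,du\le4c_0n^2\eta^{\theta_n}.$$

*Proof.* Define the rational functions

$$G(u)=\frac{1-M(a(u),b(u))}{\eta},\qquad G^*(u)=\overline{G(\bar u)},\qquad W=G-G^*.$$

On the real line, $p:=\operatorname{Re}G\ge0$ and $W=2i\operatorname{Im}G$.

Since $M$ is bounded on $\Pi^2$, its numerator in (2.2) has degree at most $n_1$ in $a$ and at most $n_2$ in $b$. Thus $M$ has a limit as $|a|,|b|\to\infty$. The limit is $1$, because $M=1$ on $h=0$. Consequently $G$, $G^*$ and $W$ are $O(1/|u|)$ at infinity. The argument has four steps.

**Step 1.** We show that, for real $u$ and $d=d(u)$,

$$p\le\frac{16n}{d},\qquad d\,|W|\le32n\sqrt{\eta p}+256n^2\eta. \tag{2.6}$$

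Let $(\varphi,w_0)$ be the section at $u$. Put $\varrho=d/(4n)$, $\Lambda=4/\varrho^2=64n^2/d^2$ and $P=-\varphi'(w_0)$. We have $\eta\le\varrho/2$, $\varphi(w_0)=1-\eta G$ and $\varphi(w_0-\eta)=1$. Lemma 2.4 with $\zeta=-\eta$ gives

$$|G|\le16n/d,\qquad |G-P|\le\Lambda\eta.$$

Next take $\zeta=i\tau$ with $\tau=\operatorname{Im}P/(2\Lambda)$. Then $|\tau|\le\varrho/4$, and

$$0\le\operatorname{Re}\big(1-\varphi(w_0+i\tau)\big)\le\eta p-\tau\operatorname{Im}P+\Lambda\tau^2=\eta p-\frac{(\operatorname{Im}P)^2}{4\Lambda}.$$

Hence $|\operatorname{Im}G|\le2\sqrt{\Lambda\eta p}+\Lambda\eta$. Since $d\ge1/2$, this proves (2.6).

**Step 2.** We estimate $W$ on the positive imaginary axis. Write

$$\mathcal P_yf=\frac1\pi\int_{\mathbb R}\frac{y\,f(u)}{u^2+y^2}\,du,\qquad \lambda=\sup_{y\ge1}\mathcal P_yp,\qquad \beta=32n\sqrt{\eta\lambda}+256n^2\eta.$$

By (2.6), $\lambda\le32n$. For $0<y<1$, comparison of the kernels gives $\mathcal P_yp\le\lambda/y$. Jensen's inequality and (2.6) yield

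$$\mathcal P_y(d|W|)\le\beta\max\{1,y^{-1/2}\},\qquad y>0. \tag{2.7}$$

By (2.5), the poles of $W$ in the upper half-plane, with multiplicity, are contained in a list $\zeta_1,\dots,\zeta_n$ with $\operatorname{Re}\zeta_j=\pm\frac12$ and $\operatorname{Im}\zeta_j>0$. The function

$$(u+\tfrac i2)\,W(u)\prod_{j=1}^n\frac{u-\zeta_j}{u-\bar\zeta_j}$$

is bounded and holomorphic on the closed upper half-plane. On $\mathbb R$ its modulus is at most $d|W|$. Its Poisson representation and (2.7) give

$$|W(iy)|\le\frac{\beta\max\{1,y^{-1/2}\}}{y+\frac12}\prod_{j=1}^nm_j(y), \tag{2.8}$$

where

$$m_j(y)=\frac{|iy-\bar\zeta_j|}{|iy-\zeta_j|}\le1+\frac{2y}{|iy-\zeta_j|}\le1+4y.$$

The function $m_j(y)/(y+\frac12)$ is at most $4$. It is also at most $(y+\frac12)^{-1}+2|iy-\zeta_j|^{-1}$, so its norm in $L^2(0,\infty)$ is at most $\sqrt2+2\sqrt{2\pi}<\sqrt{42}$. Therefore

$$\int_0^\infty\max\{1,y^{-1/2}\}\frac{m_1(y)m_2(y)}{(y+\frac12)^2}\,dy\le42+16\int_0^1(y^{-1/2}-1)\,dy=58. \tag{2.9}$$

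**Step 3.** We show that, for every $R\ge4n$,

$$\lambda\le\frac\lambda2+\frac{82n^2}{R}+20\beta(4R)^{n-2}. \tag{2.10}$$

Fix $Y\ge1$ and put

$$\Phi(u)=(1-iu/R)^{-(n-2)},\qquad \chi(u)=\frac{i\,\Phi(u)}{\pi(u+iY)}.$$

The function $\chi$ has no pole in the closed upper half-plane. By (2.5), $G\chi$ is holomorphic on the closed second quadrant, and $G^*\chi$ on the closed first quadrant. Both are $O(|u|^{-2})$. Cauchy's theorem gives

$$\int_{-\infty}^0G\chi\,du=-\int_0^{i\infty}G\chi\,du,\qquad \int_0^\infty G^*\chi\,du=\int_0^{i\infty}G^*\chi\,du.$$

We use $p=G-W/2$ on the negative real axis and $p=G^*+W/2$ on the positive one. This yields

$$\int_{\mathbb R}p\chi\,du=\frac12\int_{\mathbb R}\operatorname{sgn}(u)\,W\chi\,du-\int_0^{i\infty}W\chi\,du. \tag{2.11}$$

On $\mathbb R$ we have $|\Phi|\le1$ and $d(u)|u+iY|\ge(u^2+1)/2$. So the first term on the right of (2.11) has modulus at most $\mathcal P_1(d|W|)\le\beta$. In the second term, use (2.8), (2.9) and

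$$|\Phi(iy)|\prod_{j=3}^nm_j(y)\le\Big(\frac{1+4y}{1+y/R}\Big)^{n-2}\le(4R)^{n-2}.$$

We obtain

$$\Big|\int_{\mathbb R}p\chi\,du\Big|\le\beta+\frac{58}{\pi}\beta(4R)^{n-2}\le20\beta(4R)^{n-2}. \tag{2.12}$$

For real $u$, the real part of $i/(\pi(u+iY))$ is the kernel of $\mathcal P_Y$, and $|1-\Phi(u)|\le\min\{n|u|/R,2\}$. Put $X=R/(4n)\ge1$. The definition of $\lambda$ gives $\int_{-X}^Xp\,du\le2\pi X\lambda$. Together with (2.6), this implies

$$\Big|\mathcal P_Yp-\operatorname{Re}\int_{\mathbb R}p\chi\,du\Big|\le\frac{n}{\pi R}\int_{-X}^Xp\,du+\frac1\pi\int_{|u|>X}\frac{32n}{u^2}\,du\le\frac\lambda2+\frac{82n^2}{R}.$$

Combining this with (2.12) and taking the supremum over $Y\ge1$ proves (2.10).

**Step 4.** We show that $\lambda\le c_0n^2\eta^{1/(2n-3)}$. This is clear if $\lambda\le64n^2\eta$. Otherwise $\beta\le64n\sqrt{\eta\lambda}$. Choose $R=400n^2/\lambda$, which exceeds $4n$ because $\lambda\le32n$. Then (2.10) gives

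$$\lambda\le5120\,n\sqrt{\eta\lambda}\,\Big(\frac{1600n^2}{\lambda}\Big)^{n-2}.$$

After squaring,

$$\lambda^{2n-3}\le c_0n^2(1600n^2)^{2n-4}\eta\le(c_0n^2)^{2n-3}\eta,$$

as claimed. Finally, $1-|M(a(u),b(u))|\le\eta p(u)$ and $\int_0^{1/2}p\,du\le\frac{5\pi}4\mathcal P_1p\le4\lambda$. The lemma follows. ∎

## 3. Iterative algorithms

The following assumptions are in force in this section:

- $A:H\to H$ is continuous and monotone;
- $B:H\to2^H$ is maximal monotone;
- $F:H\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, with $L>0$ and $0\le\eta\le L$;
- $q$ is a solution of (1.1);
- $\kappa=L/\eta$ when $\eta>0$.

Our algorithms are built from one *stage*. Given $w_j,e_{j-1}\in H$, $r>0$ and an integer $s_j\ge1$, compute

$$\begin{cases}v_j=J_r^Aw_j,\qquad y_{j,0}=v_j,\\ y_{j,l}=J_r^B(2v_j-w_j-e_{j-1}-rFy_{j,l-1}),\qquad l=1,\dots,s_j,\\ y_j=y_{j,s_j},\qquad e_j=r(Fy_j-Fy_{j,s_j-1}),\\ w_{j+1}=w_j+y_j-v_j.\end{cases} \tag{3.1}$$

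Passing the error $e_j$ to the next stage adapts the reflected step of Malitsky and Tam [9], which was combined with the Douglas–Rachford algorithm in [12, 14]. Inner forward–backward loops in the Douglas–Rachford algorithm were used, with a stopping test, in [2]. Here the loop has a prescribed length. Its purpose is to make the last error small enough to be discarded.

**Algorithm 3.1.** Let $\eta>0$, let $s,t\ge1$ be integers, and put $r=\kappa^{-1/(2s-1)}/(8L)$. Given $z_k$, set $w_1=z_k$ and $e_0=0$. Perform (3.1) for $j=1,\dots,t$, with $s_j=1$ for $j<t$ and $s_t=s$. Set

$$z_{k+1}=w_{t+1},\qquad x_k=\frac1t\sum_{j=1}^ty_j.$$

This is a one-vector scheme with $2t+s-1$ resolvents. For $s=t=1$ it is the Davis–Yin algorithm.

**Theorem 3.2.** *Let $\eta>0$. Algorithm 3.1, started at $z_0=0$, satisfies (1.3) with*

$$K=\frac{16}{t}\,\kappa^{2s/(2s-1)}.$$

*In particular, $x_k\to q$ strongly. If also $A$ is $L$-Lipschitzian and $t\le\sqrt\kappa$, then*

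$$\limsup_{k\to\infty}\|x_k-q\|^{1/k}\le\Big(1+\frac t{32}\,\kappa^{-2s/(2s-1)}\Big)^{-1/2}.$$

*Proof.* Put

$$\varepsilon=rL\le\tfrac18,\quad g^*=rAq,\quad w^*=q+g^*,\quad g_j=w_j-v_j=rAv_j,\quad \Delta_j=v_j-y_j=w_j-w_{j+1}.$$

**Step 1.** We estimate one stage. By (3.1),

$$f_j:=\Delta_j-g_j+e_j-e_{j-1}\in r(B+F)y_j,\qquad -g^*\in r(B+F)q. \tag{3.2}$$

Hence $\langle f_j+g^*,y_j-q\rangle\ge r\eta\|y_j-q\|^2$. Add $\langle g_j-g^*,v_j-q\rangle\ge0$ and use $y_j+g_j=w_{j+1}$. We get

$$\langle\Delta_j,w_{j+1}-w^*\rangle+\langle e_j-e_{j-1},y_j-q\rangle\ge r\eta\|y_j-q\|^2,$$

that is,

$$\|w_{j+1}-w^*\|^2+\|\Delta_j\|^2+2r\eta\|y_j-q\|^2\le\|w_j-w^*\|^2+2\langle e_j-e_{j-1},y_j-q\rangle. \tag{3.3}$$

**Step 2.** We sum over the stages. Put $\Sigma_1=\sum_{j\le t}\|\Delta_j\|^2$ and $\Sigma_2=\sum_{j\le t}\|y_j-q\|^2$. Since $e_0=0$,

$$\sum_{j=1}^t\langle e_j-e_{j-1},y_j-q\rangle=\langle e_t,y_t-q\rangle+\sum_{j=1}^{t-1}\langle e_j,y_j-y_{j+1}\rangle.$$

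For $j<t$ we have $\|e_j\|\le\varepsilon\|\Delta_j\|$. Since $I-J_r^A$ is nonexpansive,

$$\|y_j-v_{j+1}\|=\|g_{j+1}-g_j\|\le\|\Delta_j\|,\qquad \|y_j-y_{j+1}\|\le\|\Delta_j\|+\|\Delta_{j+1}\|. \tag{3.4}$$

Thus $2\sum_{j<t}\langle e_j,y_j-y_{j+1}\rangle\le4\varepsilon\Sigma_1\le\Sigma_1/2$, and (3.3) gives

$$\|w_{t+1}-w^*\|^2+\tfrac12\Sigma_1+2r\eta\Sigma_2\le\|w_1-w^*\|^2+2\langle e_t,y_t-q\rangle. \tag{3.5}$$

Steps 1 and 2 are valid for all $\eta\ge0$ and $0<r\le1/(8L)$.

**Step 3.** We absorb the discarded error. The inner loop iterates an $\varepsilon$-Lipschitzian mapping. Therefore

$$\|e_t\|\le\varepsilon^s\|y_{t,1}-y_{t,0}\|,\qquad \|\Delta_t\|\ge\Big(1-\frac{\varepsilon}{1-\varepsilon}\Big)\|y_{t,1}-y_{t,0}\|,$$

and so $\|e_t\|\le\frac76\varepsilon^s\|\Delta_t\|$. Since $r\eta=\varepsilon/\kappa$ and $\kappa\varepsilon^{2s-1}\le1/8$,

$$2\langle e_t,y_t-q\rangle\le r\eta\|y_t-q\|^2+\frac{\|e_t\|^2}{r\eta}\le r\eta\|y_t-q\|^2+\frac14\|\Delta_t\|^2.$$

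Substituting in (3.5), we obtain

$$\|z_{k+1}-w^*\|^2+\tfrac14\Sigma_1+r\eta\Sigma_2\le\|z_k-w^*\|^2. \tag{3.6}$$

By convexity, $\Sigma_2\ge t\|x_k-q\|^2$. Also $r\eta=\frac18\kappa^{-2s/(2s-1)}$ and $\|w^*\|^2\le2(\|q\|^2+L^{-2}\|Aq\|^2)$. Summing (3.6) over $k$ proves the first assertion.

**Step 4.** We prove the linear rate. If $A$ is $L$-Lipschitzian, then $\|w_j-w^*\|\le\frac98\|v_j-q\|$. So, for each $j\le t$,

$$\|z_{k+1}-w^*\|\le\tfrac98\|y_j-q\|+\tfrac98\|\Delta_j\|+\sqrt{t\Sigma_1}.$$

Squaring and averaging over $j$ gives $\|z_{k+1}-w^*\|^2\le\frac4t\Sigma_2+7t\Sigma_1$. As $t^2r\eta\le1/8$, (3.6) implies

$$(1+tr\eta/4)\|z_{k+1}-w^*\|^2\le\|z_k-w^*\|^2.$$

Since $tr\eta\|x_k-q\|^2\le\|z_k-w^*\|^2$, the second assertion follows. ∎

We turn to the matching lower bound. Multiplying $A$, $B$ and $F$ by a common positive number changes only the coefficients and parameters of a scheme. It preserves $q$, $\kappa$ and $L^{-1}Aq$. For $\kappa\ge64$ we may therefore normalize

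$$L^2-\eta^2=1,\qquad c=\eta+i,\qquad\text{so that}\quad |c|=L>1,\quad \eta=(\kappa^2-1)^{-1/2}\le2/\kappa. \tag{3.7}$$

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $2\le n\le\kappa/32$. Suppose that a one-vector scheme uses at most $n$ resolvents and that its outputs converge to $q$ for all affine problems in $\mathbb R^2$ satisfying the assumptions of this section with the given $L$ and $\eta$. Then:*

(i) *there is such a problem, with $A$, $B$ and $F$ all $L$-Lipschitzian, for which*

$$\lim_{k\to\infty}\|x_k-q\|^{1/k}\ge1-c_2n^2\kappa^{-\theta_n};$$

(ii) *if (1.3) holds for all these affine problems, then $K\ge c_1n^{-2}\kappa^{\theta_n}$.*

*Proof.* Use (3.7). Then $\eta\le1/(16n)$ and $\eta^{\theta_n}\le4\kappa^{-\theta_n}$. By Lemmas 2.3 and 2.6, there is $u\in[0,\frac12]$ such that $a_0=a(u)$ and $b_0=b(u)$ satisfy

$$1-|M(a_0,b_0)|\le\delta:=8c_0n^2\eta^{\theta_n}.$$

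Here $|a_0|\le\frac12$ and $\frac12\le|b_0|\le1$.

(i) Since $E\not\equiv0$ and $L>1$, there is $(a,b)\in\Pi^2$ near $(a_0,b_0)$ with $|a|,|b|\le L$, $E(a,b)\ne0$ and $|M(a,b)|\ge1-2\delta$. By (2.3), $|x_k-q|^{1/k}\to|M(a,b)|$.

(ii) Insert (2.3) in (1.3). Where $|M|<1$, we obtain

$$|E|^2\le K(1+|a|^2)(1-|M|^2). \tag{3.8}$$

By continuity this holds on $\overline\Pi^2$. In particular, $K>0$ and $|E(a_0,\cdot)|\le\sqrt{2K}$ on $\overline\Pi$. Moreover, $E(a_0,b_0-\eta)=1$, because this point lies on $h=0$. Lemma 2.4, applied to $E(a_0,\cdot)/\sqrt{2K}$ at $b_0$, gives

$$|1-E(a_0,b_0)|\le32n\eta\sqrt{2K}.$$

If the right side exceeds $1/2$, then $K\ge2^{-13}n^{-2}\eta^{-2}\ge2^{-13}n^{-2}\eta^{-\theta_n}$. Otherwise $|E(a_0,b_0)|\ge1/2$, and (3.8) gives $K\ge1/(16\delta)$. Both cases prove (ii). ∎

**Corollary 3.4.** *The estimate (1.4) holds. Moreover, fix $\Gamma>0$, and let $n(\kappa)$ be the least $n\ge2$ with $K_n(\kappa)\le\Gamma\kappa$. Then, as $\kappa\to\infty$,*

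$$\Big(\frac14-o(1)\Big)\frac{\log\kappa}{\log\log\kappa}\le n(\kappa)\le\Big(\frac12+o(1)\Big)\frac{\log\kappa}{\log\log\kappa}.$$

*Proof.* A finite $K$ in (1.3) implies convergence. So (1.4) follows from Theorem 3.3 and from Theorem 3.2 with $t=1$, $s=n-1$.

For the upper bound on $n(\kappa)$, take $t=\lceil\log\kappa/(\log\log\kappa)^2\rceil$ and the least $s$ with $\kappa^{1/(2s-1)}\le\Gamma t/16$. Theorem 3.2 gives $K\le\Gamma\kappa$, and $2t+s-1=(\frac12+o(1))\log\kappa/\log\log\kappa$.

In particular, $n=n(\kappa)\le\log\kappa$ for large $\kappa$. Then (1.4) gives $\kappa^{1/(2n-3)}\le\Gamma n^2/c_1$. Hence $\log\kappa\le2n(2\log\log\kappa+O(1))$, which is the lower bound. ∎

For comparison, we now keep the error as a second stored vector. Weak convergence with additional stored vectors is known for related algorithms [3, 12, 14]. We include the short proof for this one.

**Theorem 3.5.** *Perform (3.1) for all $j\ge1$, with $r=1/(8L)$, $s_j=1$ and $w_1=e_0=0$, and take the $y_j$ as outputs. This scheme stores two vectors and uses two resolvents.*

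(i) *For $\eta\ge0$, the outputs converge weakly to a solution of (1.1).*

(ii) *For $\eta>0$, they satisfy (1.3) with $K=8\kappa$.*

(iii) *Every scheme with any finite number of stored vectors that uses at most $n$ resolvents, $1\le n\le\kappa/32$, has $K\ge\kappa/(64n)$.*

*Proof.* The estimate (3.5) holds for every $t$. By (3.4), $\|y_t-q\|\le\|w_{t+1}-w^*\|+\|\Delta_t\|$. Since $\|e_t\|\le\|\Delta_t\|/8$,

$$2\langle e_t,y_t-q\rangle\le\tfrac18\|w_{t+1}-w^*\|^2+\tfrac38\|\Delta_t\|^2.$$

Therefore

$$\tfrac78\|w_{t+1}-w^*\|^2+\tfrac18\sum_{j\le t}\|\Delta_j\|^2+2r\eta\sum_{j\le t}\|y_j-q\|^2\le\|w^*\|^2.$$

This proves (ii). It also shows that the sequences are bounded, that $\sum_j\|\Delta_j\|^2<\infty$, and that $e_j\to0$.

By (3.3), the bounded sequence $\mathcal E_j=\|w_{j+1}-w^*\|^2-2\langle e_j,y_j-q\rangle$ satisfies

$$\mathcal E_{j+1}\le\mathcal E_j+2\langle e_j,y_j-y_{j+1}\rangle.$$

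The last terms are absolutely summable by (3.4). Hence $\|w_j-w^*\|$ converges for every $w^*$ in $Z=\{q+rAq: q\text{ solves (1.1)}\}$. By (3.2) and Lemma 2.1, each weak cluster point of $(v_j,g_j)$ has the form $(\bar q,rA\bar q)$ with a solution $\bar q$. Opial's lemma gives $w_j\rightharpoonup\bar w\in Z$. Then necessarily $\bar q=J_r^A\bar w$, so $v_j\rightharpoonup\bar q$ and $y_j\rightharpoonup\bar q$. This proves (i).

For (iii), use (3.7) and the problem (2.1) with $a=0$. Put $N=\lfloor1/(4n\eta)\rfloor\ge\kappa/(16n)$. As functions of $b$, the outputs $x_0,\dots,x_{N-1}$ have a common denominator with at most $Nn$ zeros, all negative. If (1.3) holds with $0<K<\infty$, then

$$\varphi(b)=(KN)^{-1/2}\sum_{k<N}(1-hx_k)$$

has modulus at most $1$ on $\overline\Pi$, by the Cauchy–Schwarz inequality. Lemma 2.4, with $Nn$ poles and $w_0=-i$, gives $\sqrt{N/K}=\varphi(-i-\eta)\le2$. Hence $K\ge N/4$. ∎

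**Remark 3.6.**

1) For fixed $n$, Theorems 3.2 and 3.3(i) also settle the linear rate. Among one-vector schemes that converge on the whole class, the best worst-case convergence factor on problems with $L$-Lipschitzian $A$ is $1-\Theta(\kappa^{-\theta_n})$.

2) Periodic coefficients are covered by regarding one period as a step.

3) Consider arbitrary prescribed variable coefficients, where each step, if repeated, would satisfy the hypotheses of Theorem 3.3. Sum Lemma 2.6 over the multipliers $M^{(1)},\dots,M^{(N)}$ of the first $N$ steps. This gives a point $(a(u),b(u))$ with $\prod_k|M^{(k)}|\ge1-N\delta$. So at least $1/(2\delta)$ steps are needed, in the worst case, to halve a perturbation of the state.

## 4. Applications

We first return to $F=I-T$. If $T$ is $\nu$-strictly pseudocontractive, then $F$ is $\frac{1-\nu}2$-inverse-strongly monotone. By the theorem of Davis and Yin [5], their one-vector scheme with $0<r<1-\nu$ converges weakly to a solution of (1.1) whenever one exists. This cannot be extended to pseudocontractive mappings, even with Lipschitz constants arbitrarily close to one.

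**Theorem 4.1.** *For every $\ell>1$ there is a linear $\ell$-Lipschitzian pseudocontractive mapping $T$ of $\mathbb R^2$ with the following property. For every one-vector scheme, there are strongly monotone affine mappings $A,B$ of $\mathbb R^2$ for which the outputs do not converge to the unique zero of $A+B+I-T$.*

*On the other hand, the two-vector scheme of Theorem 3.5 with $L=1+\ell$ converges weakly on every solvable problem (1.1) with $\ell$-Lipschitzian pseudocontractive $T$.*

*Proof.* Put $\omega=\sqrt{\ell^2-1}$ and $Tx=(1-i\omega)x$. Then $\|Tx\|^2=\|x\|^2+\|Fx\|^2=\ell^2\|x\|^2$. After division of the three operators by $\omega$, we have $c=i$. If the scheme converged on all problems (2.1), Lemma 2.3 would give an $(n,i)$-admissible $M\not\equiv1$ for some $n$. This contradicts Lemma 2.5. The second assertion is Theorem 3.5(i). ∎

The next result allows variable coefficients, including an anchoring factor $1-\alpha_k$ as in (1.2).

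**Theorem 4.2.** *Consider an algorithm whose $k$-th step is given by a one-vector scheme depending on $k$. Suppose that the lengths and coefficients of these schemes are bounded, and that their resolvent parameters lie in a compact subset of $(0,\infty)$. Let $M^{(k)}$ be the multiplier of the $k$-th step on (2.1) with $c=i$. Assume that, on every such problem,*

(C1) *$\limsup_k|M^{(k)}|\le1$;*

(C2) *the states converge, and the outputs converge to the solution.*

*Then $M^{(k)}\to1$ on every such problem.*

*Proof.* Every subsequence of the steps has a further subsequence along which the pattern of instructions is constant and all coefficients and parameters converge. Let $M,M_0,S,S_0$ belong to the limiting scheme. By (C1), $|M|\le1$ on $\overline\Pi^2$. By (C2), the limit $z$ of the states satisfies $(1-M)z=M_0$ and $Sz+S_0=1/h$. Eliminating $z$ gives (2.4). Hence $M$ is $(n,i)$-admissible for some $n$, and $M\equiv1$ by Lemma 2.5. ∎

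When $\limsup_k\beta_k<1$ and $r_k$ stays in a compact subset of $(0,\infty)$, the steps of (1.2) satisfy $\limsup_k|M^{(k)}|<1$ on every problem (2.1). By Theorem 4.2, no modification within the stated class can keep this property and also satisfy (C2).

Finally, let $C\subset H$ be nonempty, closed and convex, and let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{\tau\downarrow0}\Theta(\tau z+(1-\tau)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Consider the generalized equilibrium problem of finding $q\in C$ such that

$$\Theta(q,y)+\langle Aq+Fq,y-q\rangle\ge0,\qquad y\in C. \tag{4.1}$$

**Lemma 4.3** ([15]). *Put $B_\Theta x=\{v:\Theta(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C\}$ for $x\in C$, and $B_\Theta x=\emptyset$ otherwise. Then $B_\Theta$ is maximal monotone. Its resolvent is the resolvent of $\Theta$: the point $z=J_r^{B_\Theta}x$ is the unique $z\in C$ with $\Theta(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

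**Theorem 4.4.** *Consider the class of problems (4.1) in which $\Theta$ satisfies (A1)–(A4), $A$ is continuous and monotone on $H$, and $F$ is $L$-Lipschitzian and $\eta$-strongly monotone on $H$, with $\eta>0$. Theorems 3.2, 3.3 and 3.5 and Corollary 3.4 hold for this class, with the resolvent of $\Theta$ in place of $J_r^B$. In particular, for each fixed $n\ge2$, the optimal constant in (1.3) for one-vector schemes has order $\kappa^{(2n-2)/(2n-3)}$.*

*Proof.* By the definition of $B_\Theta$, problem (4.1) is (1.1) with $B=B_\Theta$. Lemma 4.3 therefore gives the upper bounds and the convergence statements. The problems used for the lower bounds have the form (4.1), with $C=\mathbb R^2$ and $\Theta(x,y)=\langle Bx,y-x\rangle$. ∎
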